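\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The Optimal Delay Exponent of Hop-by-Hop Routing in Quantum Key Distribution Networks with Finite Key Banks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study end-to-end delay in trusted-node Quantum Key Distribution (QKD) networks that carry unicast, broadcast, multicast, and anycast traffic with hop-by-hop encryption. Packet arrivals and key generation are bounded, i.i.d.\ over time, and independent of each other. The Tandem Queue Decomposition (TQD) policy of Akhtar et al.\ is throughput-optimal, and its virtual queues are strongly stable. We show that its physical backlog can nevertheless tend to infinity. We then propose \emph{Gated TQD}, which needs no arrival or key statistics and keeps the physical queues strongly stable, with finite key banks, throughout the interior of the secure capacity region. Suppose that the deadline is $x$ slots and link $e$ can store $\beta_e x$ keys, where $\beta_e>0$. For a fixed network and input distribution, the rate of late packets under Gated TQD decays exponentially in $x$ with an explicit exponent $\rho(\beta)$. No hop-by-hop policy has a larger exponent, even if it knows all future arrivals and keys. We also show that if the same network without encryption has a finite exponent, then key banks of size linear in $x$ attain it, and unlimited banks do not improve it.
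\end{abstract}

\begin{IEEEkeywords}
Quantum Key Distribution, Throughput-optimal routing, Delay exponent, Key storage.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} trusted-node QKD network encrypts a packet afresh on every link that it crosses. Each crossing consumes a unit of link capacity and a secret key. Unused capacity is lost at once, whereas keys appear at random and can be saved in a key bank. A shortage of keys can therefore be absorbed either by making packets wait or by spending stored keys. We determine the best trade-off between the two, at the level of the exponent of the deadline-violation rate.

Our starting point is the work of Akhtar, Krishnakumar, Vishnu, and Sinha \cite{tqd}. They identify the secure capacity region with a multi-commodity flow region and achieve its interior by the TQD policy. Their main stability theorem \cite[Theorem 2]{tqd} concerns \emph{virtual} queues. For the physical queues, they deduce strong stability of the unencrypted packets by using unlimited key banks, and rate stability of the encrypted packets. These results do not bound the end-to-end delay.

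\paragraph*{Related work}
TQD builds on the Universal Max-Weight policy \cite{umw}, whose physical queues are proved to be rate stable. An almost sure $O(\log t)$ backlog bound for wireless broadcast appears in \cite{bcast}. A recent extension to computing networks again proves rate stability \cite{dag}. Back-pressure \cite{te} and its multicast extension \cite{cai} work with the physical queues directly. Related policies trade storage against utility for quantum keys \cite{zhou} and for harvested energy \cite{hn}. Near-optimal throughput under deadlines is obtained in \cite{tg} for large link capacities.

For a single link, delay exponents come from effective bandwidth and effective capacity \cite{chang,wn}, and the exchange between stored tokens and waiting jobs is classical \cite{berger}. The results closest to ours concern large-deviations optimal control. Stolyar optimizes end-to-end delay tails in networks with fixed routes \cite{st03}, and queue-length tails for a randomly varying server \cite{st08}. Venkataramanan et al.\ develop a Lyapunov method for overflow exponents and apply it to multi-hop buffers \cite{vl,vlys}. Banerjee, Kanoria, and Qian optimize the loss exponent in closed matching networks \cite{bkq}. Liang, Tang, and Xu determine worst-case finite-horizon queue peaks in single-hop switches up to constant factors \cite{ltx}. We know of no earlier determination of the optimal delay exponent for a multi-hop network with dynamic routing and a random, storable resource on each link.

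\paragraph*{Our contributions}
For bounded i.i.d.\ arrivals and keys that are independent of each other, Theorem~\ref{main} strengthens the main result of \cite{tqd} in three ways. Strong stability holds for all physical queues. Finite key banks suffice. Finally, the rate of late packets has the largest exponent possible for any hop-by-hop policy with the same banks, including policies that know the future. Theorem~\ref{finite} gives a finite-horizon bound whose constants are polynomial in the network size. Proposition~\ref{counter} shows that TQD has to be modified to obtain these guarantees.

We retain the virtual queues and minimum-weight routes of \cite{tqd,umw}. The new ingredients are a gate that postpones routing decisions while releasing stored keys, and a supermartingale whose scale depends on the direction of the virtual queue vector. The idea of exhausting several buffers in fixed proportions occurs in \cite{st08,vl,bkq}. Exponential drift bounds go back to \cite{hajek}, and our pipelined forwarding follows ideas from job-shop scheduling \cite{sev,bg}.

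Section~\ref{model} sets up the model, and Section~\ref{char} states the main theorem. Section~\ref{design} describes the policy, and Section~\ref{analysis} analyzes it. Section~\ref{ext} treats unlimited and sublinear key banks. The converse is proved in the Appendix.

\section{System Model and Problem Formulation}\label{model}
\subsection{Network Model}
The network is a directed or undirected graph with a set $E$ of $m$ links. Time is slotted, and the network is initially empty. Link $e$ can transmit $\gamma_e$ encrypted packets per slot, where $\gamma_e$ is a positive integer. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

\subsection{Quantum Keys and Key Banks}
Link $e$ generates $K_e(t)$ keys in slot $t$, with mean $\eta_e>0$. The vectors $K(t)$ are i.i.d.\ over time, and their coordinates may be correlated. A key encrypts one packet for one crossing of its link and is then destroyed. A bank of size $b_e$ allows link $e$ to carry at most $b_e$ unused keys from one slot to the next. Keys set aside for particular packets count towards this limit.

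\subsection{Data Traffic Model}
There are finitely many packet classes. Class $c$ has a set $\mathcal T^{(c)}$ of admissible routes, each a tree rooted at its source. These are paths for unicast and anycast, spanning trees for broadcast, and Steiner trees for multicast. Let $d\le m$ be the largest depth of a route.

In slot $t$, $A_c(t)$ packets of class $c$ arrive, with mean $\lambda_c$. The vectors $A(t)$ are i.i.d.\ and independent of the key process. Their coordinates may be correlated. A constant $M\ge1$ bounds $\sum_cA_c(t)$, every $K_e(t)$, and every $\gamma_e$.

Put $\omega_e=\min(\gamma_e,\eta_e)$. Let $\Lambda$ be the set of rate vectors that can be split among admissible routes so that the total flow $F_e$ on each link is at most $\omega_e$. Up to its boundary, $\Lambda$ is the secure capacity region \cite[Theorem 1]{tqd}. Throughout, $\lambda\in\operatorname{int}\Lambda$. We can therefore fix a splitting and numbers $0<\epsilon\le\epsilon'\le1$ with
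\begin{equation}\label{slack}
F_e\le\eta_e-\epsilon,\qquad F_e\le\gamma_e-\epsilon',\qquad\forall e\in E.
\end{equation}

\subsection{Policy Space}
An admissible policy may hold, copy, encrypt, forward, or discard packets that have arrived. Every crossing of link $e$ uses one key of $e$ and one unit of its capacity. The links crossed by the copies of a delivered packet must contain an admissible route. The policy may be randomized and may know the entire future. As in \cite{tqd}, there is no coding across packets and no relaying of keys.

Let $B(t)$ be the number of packets that have arrived but have not been delivered to all required destinations by the end of slot $t$.

\begin{defi}[Physical strong stability]
The physical queues are strongly stable if $\limsup_{T\to\infty}T^{-1}\sum_{t\le T}\E B(t)<\infty$. A policy supports $\lambda$ if it delivers every class $c$ at rate $\lambda_c$ almost surely.
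\end{defi}

Our policy keeps at most one copy of a packet per link, so $mB(t)$ bounds its total physical queue length.

\begin{defi}[Rate of late packets]
Fix an integer deadline $x\ge1$. A packet arriving in slot $t$ is late if it is not delivered by the end of slot $t+x$. The rate of late packets is
\[
L(x)=\limsup_{T\to\infty}\frac1T\,\E\big[\text{number of late packets among the arrivals in slots }1,\dots,T\big].
\]
\end{defi}

\section{Characterization of the Optimal Delay Exponent}\label{char}
A price vector $p=(y,w)\in\mathbb R_+^{2m}$ charges $y_e$ for a key and $w_e$ for a transmission on link $e$. The cheapest route of class $c$ costs
\[
\ell_c(p)=\min_{\Gamma\in\mathcal T^{(c)}}\sum_{e\in\Gamma}(y_e+w_e).
\]
Let $S(t)=(K(t),\gamma)$ be the supply in slot $t$, and define
\[
\alpha(p)=\log\E e^{A(1)\cdot\ell(p)},\qquad
\kappa(p)=-\log\E e^{-p\cdot S(1)},\qquad
D(p)=\alpha(p)-\kappa(p).
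\]

\begin{defi}
Let $\mathcal P=\{p\in\mathbb R_+^{2m}\setminus\{0\}:D(p)\ge0\}$. For $\beta\in(0,\infty)^m$, set
\begin{equation}\label{rho}
\rho(\beta)=\inf_{p=(y,w)\in\mathcal P}\{y\cdot\beta+\kappa(p)\},
\end{equation}
with $\rho(\beta)=\infty$ if $\mathcal P$ is empty.
\end{defi}

\begin{theo}[Characterization of the optimal delay exponent]\label{main}
In the model of Section~\ref{model}, fix $\lambda\in\operatorname{int}\Lambda$ and $\beta\in(0,\infty)^m$. Let the deadline be $x$, and let link $e$ have a bank of size $\beta_ex$.
\begin{enumerate}
\item \textbf{[Converse]} If $\rho(\beta)<\infty$, there is $c_0>0$ such that every admissible policy has $L(x)\ge c_0x^{-1}e^{-\rho(\beta)x}$ for every $x\ge1$.
\item \textbf{[Achievability]} Gated TQD, an online policy whose only prior information is the network, its admissible routes, $\gamma$, $M$, $\beta$, and $x$, has
\[
L(x)\le\exp\big(-\rho(\beta)x+O(x^{2/3})\big)\qquad\text{as }x\to\infty
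\]
if $\rho(\beta)<\infty$. Otherwise its $L(x)$ decays faster than every exponential.
\item \textbf{[Stability]} For every $x\ge1$, the same policy supports $\lambda$ and keeps the physical queues strongly stable.
\end{enumerate}
The constants may depend on the network, the input distributions, and $\beta$.
\end{theo}

\paragraph*{Example}
Take one link with $\gamma=1$, Bernoulli arrivals, and Bernoulli keys, where $0<\lambda<\eta<1$. Increasing $w$ lowers $D$ and raises the objective in \eqref{rho}, so $w=0$ is optimal. Solving $D(y,0)=0$ gives
\[
\rho(\beta)=\log\frac{1-\lambda}{1-\eta}+\beta\log\frac{\eta(1-\lambda)}{\lambda(1-\eta)}.
\]

We record two facts used in both directions of the proof. Put
\[
u_0=\min\{\tfrac12,\min_e\beta_e\},\qquad u_1=M+\max_e\beta_e,\qquad J=\sqrt{2m}\,u_1.
\]
For $0\le\xi\le1/2$, let $U(t)=(K(t)+\beta,\gamma-\xi\mathbf1)$ and
\[
g_\xi(p)=-\log\E e^{-p\cdot U(1)}=y\cdot\beta+\kappa(p)-\xi|w|_1.
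\]
Thus $g_0$ is the objective in \eqref{rho}. The function $g_\xi$ is concave and vanishes at $0$. Its partial derivatives are means of the coordinates of $U(1)$ under a tilted distribution, so they lie in $[u_0,u_1]$. In particular,
\begin{equation}\label{gbounds}
u_0|p|_1\le g_\xi(p)\le u_1|p|_1.
\end{equation}

Next, $v\mapsto D(vp)$, $v\ge0$, is the logarithmic moment generating function of $A(1)\cdot\ell(p)-p\cdot S(1)$, and hence is convex. This random variable has absolute value at most $M|p|_1$. Since $\lambda\cdot\ell(p)\le\sum_eF_e(y_e+w_e)$, its mean is at most $-G(p)$ by \eqref{slack}, where
\[
G(p)=\epsilon|y|_1+\epsilon'|w|_1\ge\epsilon|p|_1.
\]
Hoeffding's lemma gives
\begin{equation}\label{hoeff}
D(vp)\le-vG(p)+\tfrac12v^2M^2|p|_1^2.
\end{equation}
Consequently, every $p\in\mathcal P$ has $|p|_1\ge2\epsilon/M^2$, and
\begin{equation}\label{rholow}
\rho(\beta)\ge2\epsilon u_0/M^2.
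\end{equation}
The set $\mathcal P$ is therefore closed. If it is nonempty, \eqref{gbounds} shows that the infimum in \eqref{rho} is attained. A minimizer has $D(p)=0$, since otherwise it could be scaled down.

\section{Designing a Policy with the Optimal Exponent}\label{design}
TQD keeps two counters per link: $\tilde X_e$ for keys and $\tilde Y_e$ for transmissions. On arrival, a packet receives a route of minimum weight for the link weights $\tilde X_e+\tilde Y_e$. If $N_e$ packets are assigned to $e$ in a slot, $\tilde Y_e$ becomes $(\tilde Y_e+N_e-\gamma_e)^+$. The counter $\tilde X_e$ is updated likewise, with the available keys in place of $\gamma_e$.

\paragraph*{A counterexample}
Bounded counters do not imply a bounded physical backlog. The following is consistent with the rate stability proved in \cite{tqd}, where the tie-breaking rule is left unspecified.

\begin{prop}\label{counter}
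Let TQD break ties in favor of fewer hops. There is a four-node unicast network with $\lambda\in\operatorname{int}\Lambda$ in which $B(t)\to\infty$ almost surely, under every packet scheduling rule.
\end{prop}
\begin{IEEEproof}
Take directed links $(1,2)$, $(2,3)$, $(2,4)$, $(4,3)$ with capacities $1,2,6,6$. Each link generates six keys per slot. In every slot, two packets arrive at node $2$. With probability $1/8$, four more arrive at node $1$. All are destined for node $3$. These rates lie in $\operatorname{int}\Lambda$.

All key counters, and the counters on the detour through node $4$, remain zero. Hence the arrivals of a slot use $(2,3)$ exactly when $\tilde Y_{23}=0$. This counter moves from $0$ to $0$ or $4$, from $4$ to $2$, and from $2$ to $0$. The positive part in its update is never active. So between $2t$ and $2t+4$ packets are assigned to $(2,3)$ in the first $t$ slots.

Consider $3n$ consecutive slots, ending at $t$, that all have arrivals at node $1$. Exactly $4n$ of these arrivals are assigned to $(2,3)$, and at most $3n$ of them cross $(1,2)$ by time $t$. Link $(2,3)$ has thus made at most $2t+4-n$ transmissions by time $t$, and at most $2t'+4-n$ by any time $t'\ge t$. It follows that $B(t')\ge n-4$ for all $t'\ge t$. Almost surely, such runs occur for every $n$.
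\end{IEEEproof}

\subsection{The Gated Architecture}
Call the arrivals of one slot a \emph{batch}, even if there are none. Batches wait unrouted at their sources and form a single logical first-come first-served line. The number $a$ of waiting batches is the \emph{lag}. Write $Q=(\tilde X,\tilde Y)$. The gate admits the oldest batch only when $\|Q\|\le s$, where $s$ is a parameter. An admitted packet receives its route and all its keys at once, so it never waits for a key inside the network.

Stored keys are released in proportion to the lag. To arrange this, we subtract an extra $\beta_e$ from $\tilde X_e$ whenever a slot passes, and add $\beta_e$ whenever a batch is admitted. Link $e$ can then spend about $\beta_ea$ stored keys at lag $a$. The bank and the deadline are thus used up together. If the lag gets too close to $x$, the policy switches to a recovery mode.

\subsection{Precedence Constraints and Pipelined Forwarding}
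We use the Steinitz lemma in the following form \cite{gs}. For any norm on $\mathbb R^n$, finitely many vectors of norm at most one with zero sum can be ordered so that every partial sum has norm at most $n$. Such an order can be found in polynomial time \cite{sev}. Put $H=d(2md+1)$.

\begin{lemma}\label{pipe}
Consider a set of routed packets at their sources, of which $N_e$ use link $e$. For every integer $k\ge1$, their encryptions and transmissions can be divided into at most $k+2d$ stages with the following properties. Every operation depends only on operations in earlier stages. In each stage, link $e$ has at most $N_e/k+H$ encryptions and at most $N_e/k+H$ transmissions.
\end{lemma}
\begin{IEEEproof}
Represent a packet by the vector in $\{0,1\}^{md}$ that indicates the pairs $(e,j)$ for which $e$ has depth $j$ in its route. Let $N_{e,j}$ be the sum of coordinate $(e,j)$. Subtract the average vector and apply the Steinitz lemma with the maximum norm. Cut the resulting order into $k$ consecutive groups whose sizes differ by at most one. Each group contributes at most $N_{e,j}/k+2md+1$ to coordinate $(e,j)$.

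Group $i$ performs its encryptions at depth $j$ in stage $i+2j-2$, and the corresponding transmissions in stage $i+2j-1$. This respects precedence. In a given stage, at most one group encrypts at each depth, and at most one transmits. Summing over $j$ proves the bound.
\end{IEEEproof}

The policy has two tuning parameters, $s\ge1$ and $\xi\in(0,1/2]$. \emph{For Theorem~\ref{main}, we take $s=x^{1/3}$ and $\xi=1/(2s)$.} They determine a group count $k_0$, a frame length $f$, an alarm level $x_0$, and reserve sizes $R_e$:
\begin{equation}\label{par}
\begin{aligned}
k_0&=\lceil8dM/\xi\rceil,&
f&=\big\lceil\xi^{-1}\max\{2(s+M),\,4M(k_0+2d)(H+1)\}\big\rceil,\\
x_0&=x-\lceil(s+M+1+2fM)/u_0\rceil,\quad&
R_e&=\lceil\beta_ex_0+s+M\rceil.
\end{aligned}
\end{equation}
Each bank holds a \emph{reserve} of at most $R_e$ free keys, together with keys \emph{earmarked} for admitted packets. If $x_0<2$, we set $R_e=0$ instead. The policy then stays in recovery mode and stores no keys. The full policy is given in Algorithm~\ref{alg}.

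\begin{algorithm}
\caption{Gated TQD (starts in recovery mode)}\label{alg}
\emph{Normal mode.} Time is divided into frames of $f$ slots. In each slot:
\begin{enumerate}
\item[1:] \textbf{(Tick)} Append the new batch to the line. Add fresh keys to each reserve, up to $R_e$, and discard the rest. Set $Q\leftarrow(Q-U(t))^+$.
\item[2:] \textbf{(Admission)} While $a>0$ and $\|Q\|\le s$, do the following. Remove the oldest batch, and give its packets minimum-weight routes for the weights $\tilde X_e+\tilde Y_e$. If $N_e$ of them use $e$, earmark $N_e$ keys from the reserve of $e$. Set $Q\leftarrow Q+(N+\beta,N)$.
\item[3:] \textbf{(Forwarding)} Continue to deliver the packets admitted in the previous frame. Use their earmarked keys and run the stages of Lemma~\ref{pipe}, with $k=k_0$, one after another.
\item[4:] \textbf{(Alarm)} If $a=x_0$, switch to recovery mode.
\end{enumerate}
\emph{Recovery mode.} New batches continue to join the line.
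\begin{enumerate}
\item[5:] \textbf{(Refill)} Wait for at least one slot, and until all admitted packets have been delivered as in Step 3 and fresh keys have filled all reserves.
\item[6:] \textbf{(Round)} Let $t$ be the number of elapsed slots, $n=a$, and $\hat\omega_e=\min\{\gamma_e,(1+\sum_{j\le t}K_e(j))/t\}$. Remove all $n$ batches. Find a fractional routing of their packets that minimizes the largest ratio of the load on a link $e$ to $\hat\omega_e$. Assign the packets to routes without exceeding the rounded-up amount on any route. Deliver them by Lemma~\ref{pipe} with $k=\lceil\sqrt n\rceil$, using fresh keys only. Each stage lasts at least one slot and ends when its operations are complete.
\item[7:] \textbf{(Return)} If $a\le x_0/2$, set $Q=0$ and start a new frame in normal mode. Otherwise repeat Step 6.
\end{enumerate}
\end{algorithm}

Normal mode uses one minimum-weight route computation per class and batch, as TQD does. The same computation is a separation oracle for the dual of the linear program in Step 6. For multicast it is the NP-hard Steiner tree problem, as in \cite{tqd}.

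\section{Delay and Stability Properties of Gated TQD}\label{analysis}
By the \emph{history} we mean the key counts generated so far and the contents of the batches already removed from the line. The policy never inspects a batch before removing it. It therefore reads two independent i.i.d.\ sequences, each in order, and the history determines which is read next. Conditionally on the history, the unread batches and the future key counts retain their original joint distribution.

\subsection{Feasibility of the Normal Mode}
\begin{lemma}\label{feas}
On every sample path, each packet admitted in Step 2 is delivered on time, the reserves contain the keys that Step 2 requests, and link $e$ stores at most $\beta_ex$ keys.
\end{lemma}
\begin{IEEEproof}
We may assume $x_0\ge2$. Let $z_e$ be $R_e$ minus the current reserve. We claim that $z_e\le\tilde X_e+\beta_ea$ in normal mode. This holds on entry, when $z_e=0$. A tick preserves it because
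\[
(z_e-K_e)^+\le(\tilde X_e-K_e-\beta_e)^++\beta_e(a+1).
\]
An admission adds $N_e$ to both sides. Just before an admission, $\tilde X_e\le s$ and $a\le x_0$. Hence $z_e+N_e\le s+\beta_ex_0+M\le R_e$, and the requested keys are present.

Since $0\le\tilde Y_e\le s+M$, the load admitted on $e$ in one frame is at most
\[
f(\gamma_e-\xi)+s+M\le\gamma_ef\Big(1-\frac{\xi}{2M}\Big).
\]
By Lemma~\ref{pipe} and \eqref{par}, the number of slots needed to deliver these packets is at most
\[
(k_0+2d)\Big[\frac f{k_0}\Big(1-\frac\xi{2M}\Big)+H+1\Big]
\le f\Big(1-\frac\xi{4M}\Big)+\frac{f\xi}{4M}=f.
\]
So they are delivered during the next frame. They waited fewer than $x_0$ slots for admission, and $x_0+2f\le x$. Finally, earmarked keys belong to at most two frames, so link $e$ stores at most $R_e+2fM\le\beta_ex$ keys.
\end{IEEEproof}

\subsection{The Tail of the Lag}
Fix a finite target exponent $0<r\le\rho(\beta)$ and a number $\delta\in(0,1/4]$. Put $h=\min\{1,\epsilon u_0/(M^2r)\}$. These quantities are used only in the analysis.

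\begin{lemma}\label{lag}
Suppose that
\begin{equation}\label{cond}
s\ge\frac{128u_1J^3}{u_0^2\,\delta h\epsilon},\qquad
\xi\le\frac{\delta h\epsilon'}{16}.
\end{equation}
If a slot of normal mode ends with lag $a_0\in[1,x_0)$, then, conditionally on the history, an alarm occurs before the lag next vanishes with probability at most
\[
\phi(a_0)=\exp\big(rJ/u_0-(1-2\delta)r(x_0-a_0)\big).
\]
\end{lemma}
\begin{IEEEproof}
Count each tick and each admission as one step. A step replaces $Q$ by $Q'=(Q+\Delta)^+$ with $\|\Delta\|\le J$. Ticks cannot increase $\|Q\|$, and admissions cannot decrease it. As long as the lag is positive, the next step is a tick if $\|Q\|>s$ and an admission otherwise. At the given time $s<\|Q\|\le s+J$. Therefore, until the lag vanishes or an alarm occurs,
\begin{equation}\label{shell}
s-J\le\|Q\|\le s+J.
\end{equation}
By \eqref{cond}, $s\ge4J$, so $\|Q\|\ge3s/4$.

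\emph{A direction-dependent potential.}
Put $r'=(1-\delta)r$. Let $p(Q)$ be the unique positive multiple of $Q$ with $g_\xi(p(Q))=r'$, and let $\theta(Q)=\|p(Q)\|$. By \eqref{gbounds},
\begin{equation}\label{psize}
r'/u_1\le|p(Q)|_1\le r'/u_0,\qquad\theta(Q)\le r'/u_0.
\end{equation}
Define $\Psi(Q)=\theta(Q)(\|Q\|-s)$.

The unit vectors along $Q$ and $Q'$ are at distance at most $2J/\|Q\|$. The gradient of $g_\xi$ has norm at most $J$, and $g_\xi$ grows at rate at least $u_0$ along every nonnegative unit vector. Hence
\[
|\theta(Q')-\theta(Q)|\le\frac{2J^2\theta(Q)}{u_0\|Q\|}.
\]
Concavity of the square root gives
\[
\|Q'\|\le\|Q+\Delta\|\le\|Q\|+\frac{Q\cdot\Delta}{\|Q\|}+\frac{J^2}{2\|Q\|}.
\]
Combining these bounds with \eqref{shell} for $Q'$ and with \eqref{psize}, we obtain
\begin{align}
\Psi(Q')-\Psi(Q)
&=\theta(Q)(\|Q'\|-\|Q\|)+(\theta(Q')-\theta(Q))(\|Q'\|-s)\nonumber\\
&\le p(Q)\cdot\Delta+\zeta,\qquad\text{where }\zeta=\frac{4r'J^3}{u_0^2s}.\label{step}
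\end{align}

\emph{A margin in every direction.}
Write $p=p(Q)=(y,w)$. We claim that
\begin{equation}\label{margin}
D(p)+\xi|w|_1\le-2\zeta.
\end{equation}
Since $\gamma_e-\xi\ge1/2$, we have $|w|_1\le2r'$. As $\xi\le\delta/4$, it follows that $g_0(p)\le(1+2\xi)r'\le(1-\delta/2)r$. By concavity,
\[
g_0((1+\delta/2)p)\le(1+\delta/2)g_0(p)<r\le\rho(\beta).
\]
The definition of $\rho(\beta)$ now forces $D((1+\delta/2)p)<0$. On the other hand, $hM^2|p|_1\le\epsilon$ by \eqref{psize}, so \eqref{hoeff} gives $D(hp)\le-hG(p)/2$. Convexity of $v\mapsto D(vp)$ on $[h,1+\delta/2]$ yields
\[
D(p)\le-\frac{\delta/2}{1+\delta/2-h}\cdot\frac{hG(p)}2\le-\frac{\delta hG(p)}8.
\]
By \eqref{cond}, $\xi|w|_1\le\delta hG(p)/16$. Also, by \eqref{cond} and \eqref{psize},
\[
2\zeta\le\frac{\delta h\epsilon r'}{16u_1}\le\frac{\delta hG(p)}{16}.
\]
This proves \eqref{margin}. It also shows that $\zeta\le\delta r$.

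\emph{The supermartingale.}
At a tick, $\Delta=-U(t)$ and the lag increases by one. Conditionally on the history, $\log\E e^{p\cdot\Delta}=-r'$.

At an admission, the lag decreases by one. Because $p$ is a multiple of $Q$, the selected routes are cheapest for $p$. Thus $p\cdot\Delta=A\cdot\ell(p)+y\cdot\beta$, where $A$ is the previously unread batch. By \eqref{margin},
\[
\log\E e^{p\cdot\Delta}=\alpha(p)+y\cdot\beta=r'+D(p)+\xi|w|_1\le r'-2\zeta.
\]
In both cases, \eqref{step} shows that $\exp(\Psi(Q)+(r'-\zeta)a)$ does not increase in conditional expectation. Stop this nonnegative supermartingale when the lag vanishes or an alarm occurs. Initially $\Psi\le rJ/u_0$ and $a=a_0$. At an alarm, $\Psi>0$ and $a=x_0$. Since $r'-\zeta\ge(1-2\delta)r$, the maximal inequality proves the lemma.
\end{IEEEproof}

\begin{theo}[Finite-horizon bound]\label{finite}
There is a constant $C_0$, bounded by a polynomial in $m$, $u_1$, and $1/u_0$, with the following property. Let $r$ and $\delta$ be as above, and let $\mu=\max\{1,r/\epsilon\}$. Suppose that $s\ge C_0\mu/(\delta\epsilon)$, $\xi\le\delta\epsilon'/(C_0\mu)$, and $x_0\ge2$. Start Gated TQD in normal mode with $Q=0$, $a=0$, and full reserves. Then the probability that any packet arriving in the first $T$ slots is late is at most
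\[
T\exp\Big(-(1-2\delta)\,r\,\big[x-C_0(s/\xi+\xi^{-2})\big]\Big).
\]
\end{theo}
\begin{IEEEproof}
Since $1/h\le\mu M^2/u_0$, a suitable $C_0$ ensures \eqref{cond}. By Lemma~\ref{feas}, a packet can be late only if an alarm occurs before it is admitted. In that case, some slot $t\le T$ of normal mode ends with lag one, and an alarm follows before the lag vanishes. By Lemma~\ref{lag}, this has probability at most $T\phi(1)$. Finally, $1-2\delta\ge1/2$, and \eqref{par} gives $x-x_0+1+2J/u_0\le C_0(s/\xi+\xi^{-2})$ for a suitable $C_0$.
\end{IEEEproof}

\paragraph*{Discussion}
Take $\beta=\mathbf1$, $\delta=1/4$, and $r=\epsilon/M^2$, which \eqref{rholow} allows. Tune $s$ to order $1/\epsilon$ and $\xi$ to order $\epsilon'$, and start with full reserves. Then a deadline and banks of size
\[
\operatorname{poly}(m,M)\cdot\frac1\epsilon\Big(\frac1{\epsilon'}+\log\frac Tq\Big)
\]
suffice to deliver all arrivals of the first $T$ slots on time with probability $1-q$. When keys are the bottleneck, so that $\epsilon'$ is bounded below, this is linear in $1/\epsilon$. Unlike the tuning in Theorem~\ref{main}, this one uses lower bounds on the two slacks.

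\subsection{Stability of the Physical Queues}
In the rest of this section, $C$ denotes constants that depend only on the network, the input distributions, $M$, and an upper bound on $\max_e\beta_e$. Put $\epsilon_0=\epsilon/M$, so that $F_e\le(1-\epsilon_0)\omega_e$. Call a round \emph{bad} if $|\hat\omega_e/\omega_e-1|>\epsilon_0/4$ for some $e$, and \emph{good} otherwise.

\begin{lemma}\label{round}
Let a round start with lag $n$ and last $n'$ slots, so that it ends with lag $n'$. There is a constant $n_*$, depending only on the network, the input distributions, and $M$, such that for $i=1,2$,
\begin{equation}\label{contract}
\E[(n')^i\mid\text{history}]\le(1-\epsilon_0/4)n^i+Cn^i\mathbf1\{\text{bad}\}+C\mathbf1\{n<n_*\}.
\end{equation}
Moreover, the sum of $n^2$ over all bad rounds has expectation at most $C$.
\end{lemma}
\begin{IEEEproof}
Let $N_e$ be the loads of the round, and let $V=\max_eN_e/\omega_e$. Always $V\le Cn$. If the round contains $M_c$ packets of class $c$, put $Z=\sum_c|M_c-n\lambda_c|$. The batches were unread, so the conditional $L^2$ norm of $Z$ is at most $C\sqrt n$.

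Splitting these packets in the proportions used for \eqref{slack} gives loads at most $(1-\epsilon_0)\omega_en+Z$. Rounding adds at most a constant to each load. In a good round, the routing of Step 6 therefore has
\begin{equation}\label{V}
V\le\frac{1+\epsilon_0/4}{1-\epsilon_0/4}(1-\epsilon_0)n+C(Z+1)
\le(1-\epsilon_0/2)n+C(Z+1).
\end{equation}

Let $\tau_e(u)$ be the time that link $e$ needs to generate $u\ge1$ fresh keys. For integers $j>u/\eta_e$, Hoeffding's inequality gives
\[
\PP(\tau_e(u)>j)\le\exp\big(-2(j\eta_e-u)^2/(jM^2)\big).
\]
Thus $(\tau_e(u)-u/\eta_e)^+$ has $L^2$ norm at most $C\sqrt u$. In one stage, link $e$ needs at most $N_e/k+H\le C\sqrt n$ keys and at most as many transmissions. All these operations are ready when the stage begins. Given the packets of the round, the length of a stage therefore has $L^2$ norm at most $V/k+Cn^{1/4}$. By Minkowski's inequality, $n'$ has $L^2$ norm at most
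\[
(k+2d)(V/k+Cn^{1/4})\le V+Cn^{3/4}.
\]
Now average over the packets and use \eqref{V}. The conditional $L^2$ norm of $n'$ is always at most $Cn$. In a good round it is at most $(1-\epsilon_0/2)n+Cn^{3/4}$, which is at most $(1-\epsilon_0/4)n$ once $n$ exceeds a constant $n_*$. This proves \eqref{contract}.

At most one round starts after any given slot $t$, and it has $n\le t$. The probability that the estimate at time $t$ is bad decays exponentially in $t$. Multiplying by $t^2$ and summing proves the last assertion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the stability part of Theorem~\ref{main}]
Divide time into epochs, each of which is one slot of normal mode, one refill, or one round. Let $n_j$ be the lag at the start of epoch $j$. After a normal slot, the lag is at most $x$. A refill starts with lag at most $x$. It waits at most $x$ slots for deliveries, and it needs at most $\beta_ex$ keys on link $e$. Hence
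\begin{equation}\label{refill}
\E[(\text{lag after a refill})^2\mid\text{history at its start}]\le Cx^2.
\end{equation}
Together with Lemma~\ref{round}, this gives $\E n_{j+1}^2\le(1-\epsilon_0/4)\E n_j^2+Cx^2$. Therefore $\sup_j\E n_j^2<\infty$.

Epoch $j$ lasts between $1$ and $1+n_{j+1}$ slots. Packets admitted through the gate are on time, so $B(t)\le C(x+n_j+n_{j+1})$ during this epoch. The first $T$ epochs cover the first $T$ slots, and thus
\[
\sum_{t\le T}\E B(t)\le C\sum_{j\le T}\E(x+n_j+n_{j+1})^2=O(T).
\]
This is strong stability.

The backlog grows by at most $M$ per slot. Fix $v>0$. If $B(t)\ge vt$ for some $t\in[2^j,2^{j+1}]$, then $\sum_{t\le2^{j+1}}B(t)\ge v^24^j/(2M)$. By Markov's inequality, this has probability $O(2^{-j})$. The Borel--Cantelli lemma gives $B(t)/t\to0$ almost surely. By the strong law for the arrivals, the policy supports $\lambda$.
\end{IEEEproof}

\subsection{The Rate of Late Packets}
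\begin{lemma}\label{late}
If \eqref{cond} holds, $x_0\ge2\max\{1,n_*\}$, and $\phi(x_0/2)\le1/2$, then $L(x)\le Cx\,\phi(1)$.
\end{lemma}
\begin{IEEEproof}
Let $\bar N(T)$ be the expected number of alarms in the first $T$ slots. There are two kinds of alarm.

In the first kind, the lag has vanished since normal mode was last entered. Such an alarm follows a slot that ends with lag one, with no zero of the lag in between. By Lemma~\ref{lag}, these alarms contribute at most $T\phi(1)$.

In the second kind, the lag has stayed positive since entry. On entry $Q=0$, so the first slot admits a batch and ends with lag at most $x_0/2$. Each entry therefore leads to such an alarm with conditional probability at most $1/2$. The number of entries is at most one more than the number of alarms. Hence $\bar N(T)\le T\phi(1)+(\bar N(T)+1)/2$, that is,
\[
\bar N(T)\le2T\phi(1)+1.
\]

By Lemma~\ref{feas}, only packets handled in rounds can be late. A round with lag $n$ handles at most $Mn$ packets. In a recovery that follows an alarm, every round has $n>x_0/2\ge n_*$. Sum \eqref{contract} with $i=1$ over the rounds of this recovery, and use \eqref{refill} for the first lag. Conditionally on the history at the alarm, the expected sum of the lags is at most $Cx$ plus $C$ times the expected sum of the lags of its bad rounds.

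By Lemma~\ref{round}, the bad rounds contribute a finite amount over the entire run. The initial recovery also contributes a finite amount, by the same argument applied from its second round. Apart from the initial recovery, a late packet arriving by slot $T$ belongs to a recovery whose alarm occurs by slot $T+x$. So the expected number of late packets arriving by slot $T$ is at most $Cx\bar N(T+x)$ plus a term independent of $T$. Dividing by $T$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the achievability part of Theorem~\ref{main}]
With $s=x^{1/3}$ and $\xi=1/(2s)$, \eqref{par} gives $x_0=x-O(x^{2/3})$. Take $r=\rho(\beta)$ if this is finite, and any $r>0$ otherwise. Let $\delta=C_1x^{-1/3}$, where the constant $C_1$ is large enough for \eqref{cond}. For all large $x$, we have $\delta\le1/4$, and the other hypotheses of Lemma~\ref{late} hold. Thus
\[
L(x)\le Cx\,\phi(1)=\exp(-rx+O(x^{2/3})).
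\]
Lemma~\ref{feas} shows that the bank limits are respected.
\end{IEEEproof}

\section{Extension to Unlimited and Sublinear Key Banks}\label{ext}
The exponent is determined by finitely many bottlenecks. Each has a fixed rate of exchange between stored keys and delay.

\begin{prop}\label{poly}
If $\mathcal P\ne\emptyset$, there is a finite set $\mathcal P_0\subseteq\mathcal P$, independent of $\beta$, such that $\rho(\beta)=\min_{p\in\mathcal P_0}\{y\cdot\beta+\kappa(p)\}$ for all $\beta\in(0,\infty)^m$.
\end{prop}
\begin{IEEEproof}
The pairs $z=(q,p)$ with $p\ge0$ and $0\le q_c\le\ell_c(p)$ form a pointed polyhedral cone, whose nonzero elements have $p\ne0$. On this cone, define
\[
\bar D(z)=\log\E e^{q\cdot A(1)-p\cdot S(1)},\qquad g_0(z)=g_0(p).
\]
The function $\bar D$ is convex and nondecreasing in $q$. So $\rho(\beta)$ is the minimum of $g_0(z)$ over nonzero $z$ with $\bar D(z)\ge0$.

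Write a minimizer as $z=\sum_jv_jz_j$, where $v_j>0$ and the $z_j$ lie on extreme rays, scaled so that $g_0(z_j)=\rho(\beta)$. Put $v=\sum_jv_j$. Concavity gives $g_0(z/v)\ge\rho(\beta)=g_0(z)$. Since $g_0$ increases strictly along rays, $v\le1$. Convexity and $\bar D(0)=0$ then give
\[
0\le\bar D(z)\le\sum_jv_j\bar D(z_j).
\]
Some $z_j$ is therefore also a minimizer, and it satisfies $\bar D(z_j)=0$.

Along each ray, $\bar D$ is convex and has negative slope at the origin. It thus has at most one nonzero root there. Let $\mathcal P_0$ consist of the price parts of these roots on the finitely many extreme rays.
\end{IEEEproof}

Define
\[
\rho_\infty=\inf\{w\cdot\gamma:(0,w)\in\mathcal P\},\qquad
\rho_0=\min_{p\in\mathcal P_0}\kappa(p).
\]
The number $\rho_\infty$ does not involve the key process. It is the exponent \eqref{rho} of the network with the key constraints removed.

\begin{coro}
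Assume the model of Section~\ref{model}, with $\lambda\in\operatorname{int}\Lambda$.
\begin{enumerate}
\item If $\rho_\infty<\infty$, then $\rho(\beta)=\rho_\infty$ whenever $\min_e\beta_e$ is sufficiently large. No admissible policy has a larger exponent, even with unlimited banks.
\item If $\mathcal P\ne\emptyset$, then Gated TQD with banks of size $x/\log x$ has $L(x)\le e^{-\rho_0x+o(x)}$. No family of admissible policies with banks of size $o(x)$ has a larger exponent.
\end{enumerate}
\end{coro}
\begin{IEEEproof}
We always have $\rho(\beta)\le\rho_\infty$. If $\min_e\beta_e$ is large, then $y\cdot\beta>\rho_\infty$ for every $p\in\mathcal P_0$ with $y\ne0$. A minimizer in $\mathcal P_0$ then has $y=0$, so $\rho(\beta)=\rho_\infty$. For this minimizer, the proof in the Appendix does not use the bank limits. This proves the first part.

For the second part, take $\beta=\mathbf1/\log x$, $r=\rho_0>0$, and $\delta=x^{-1/4}$, with $s$ and $\xi$ as in Theorem~\ref{main}. Then $1/u_0=O(\log x)$ and $x_0=x-o(x)$. The hypotheses of Lemma~\ref{late} hold for large $x$, and the lemma gives the upper bound. Conversely, banks of size $o(x)$ are eventually smaller than $\beta_ex$ for every fixed positive $\beta$. Apply the converse in Theorem~\ref{main} and let $\beta\to0$, using Proposition~\ref{poly}.
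\end{IEEEproof}

\section{Conclusion}
For bounded, mutually independent i.i.d.\ arrivals and keys, we determined the optimal delay exponent of hop-by-hop routing as a function of the key storage. An online policy attains it without knowing the input distributions, and keeps the physical queues strongly stable throughout the interior of the secure capacity region. The policy is tuned to one deadline, and we have not shown that the term $O(x^{2/3})$ is necessary. The exponent under network coding or key relaying is also left open.

\appendix[Proof of the converse part of Theorem~\ref{main}]
We use the classical exponential change of measure for a random walk. Let $p=(y,w)$ attain $\rho=\rho(\beta)$. Then $D(p)=0$, and $|p|_1\le\rho/u_0$ by \eqref{gbounds}. Start at any slot and number the slots from it as $1,2,\dots$. For $j\ge0$, put
\[
W_j=\sum_{t=1}^jA(t)\cdot\ell(p)-\sum_{t=1}^{j+x}p\cdot S(t).
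\]
Suppose that no packet arriving in slots $1,\dots,j$ is late. On link $e$, these packets use at most $\beta_ex+\sum_{t\le j+x}K_e(t)$ keys and at most $(j+x)\gamma_e$ transmissions before their deadlines. Each packet of class $c$ uses resources of total price at least $\ell_c(p)$. Therefore $W_j\le x\,y\cdot\beta$. Let
\[
\tau=\min\{j\ge0:W_j>x\,y\cdot\beta\}.
\]
On the event $\{\tau\le n\}$, every admissible policy has a late packet among the arrivals of slots $1,\dots,n$. This event depends only on the inputs in slots $1,\dots,n+x$.

The increments of $W_j$ are i.i.d.\ and independent of $W_0$. Since $D(p)=0$ and $\E e^{W_0}=e^{-x\kappa(p)}$, the process $\exp(W_j+x\kappa(p))$ is a martingale with mean one. Let $\tilde\PP$ have this density process. Under $\tilde\PP$, the increments are i.i.d.\ with mean
\[
\nu=\frac{\mathrm d}{\mathrm dv}D(vp)\Big|_{v=1}.
\]
At $v=\epsilon/(M^2|p|_1)\le1/2$, inequality \eqref{hoeff} gives $D(vp)\le-\epsilon^2/(2M^2)$. Convexity and $D(p)=0$ imply $\nu\ge\epsilon^2/(2M^2)$. Also, $\tilde\E[W_0+x\kappa(p)]\ge0$, because this expectation is a relative entropy.

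Put $I=\rho(x+M/u_0)$ and $n=\lceil4M^2I/\epsilon^2\rceil$. We have $W_0\le0$, and each increment is at most $M|p|_1$. Hence
\[
W_{\tau\wedge n}+x\kappa(p)\le x\,y\cdot\beta+M|p|_1+x\kappa(p)\le I.
\]
Wald's identity gives $\nu\,\tilde\E(\tau\wedge n)\le I$, and so $\tilde\PP(\tau>n)\le1/2$. Changing the measure back,
\[
\PP(\tau\le n)=\tilde\E\big[e^{-W_\tau-x\kappa(p)}\mathbf1\{\tau\le n\}\big]\ge\tfrac12e^{-I}.
\]
Applying this bound to consecutive disjoint windows of $n+x$ slots yields
\[
L(x)\ge\frac{e^{-\rho M/u_0}}{2(n+x)}\,e^{-\rho x}.
\]
Since $n=O(x)$, the converse follows. \hfill$\blacksquare$

\end{document}
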